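# Sublinear Learning in Log-linear Models without Nearest Neighbor Search: Three Labels per Context Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

Fitting a conditional log-linear model with $n$ outputs normally takes time linear in $n$ per example. Fast inference methods reduce this cost with a Maximum Inner Product Search (MIPS) index, but no such index is known to be fast on all high-dimensional inputs. We show that learning does not need the index. Given three independent labels per context, the log-odds between likely outputs can be learned in **total** time $\tilde O(\sqrt n)$, up to factors polynomial in the dimension and the accuracy. There is no preprocessing, the features are arbitrary, and the temperature enters only logarithmically. With one or two labels per context, $\Omega(n)$ accesses are necessary. With $r\ge3$ labels, the optimal dependence on $n$ and $r$ is $\sqrt{n/r}+n^{1/3}$, and an exact top-$k$ oracle does not improve it. The bound on accesses extends to every finite class of score functions.

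## 1 INTRODUCTION

Many models in language, retrieval and recommendation choose one of $n$ outputs by applying a softmax to scores that depend on a context. Each context has its own partition function, so an exact gradient requires $n$ scores for every training example.

Mussmann, Levy and Ermon (2017) showed that an exact sample requires only the top $\sqrt n$ scores and $O(\sqrt n)$ random ones. This reduces inference, and therefore learning, to MIPS. Later work has lowered the number of retrieved items (Zharkov et al., 2026), but the search itself remains an obstacle. Under the Strong Exponential Time Hypothesis, no index built in polynomial time answers high-dimensional MIPS queries in time $n^{1-\Omega(1)}$ (Abboud et al., 2017).

In this work, we ask whether *learning* inherits this obstacle. The role of the index is to supply likely outputs, and training labels are themselves likely outputs. Whether they can replace the index turns out to depend on the number $r$ of independent labels per context. Several labels are available when one samples from a teacher model or a simulator, or when queries recur in a log.

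The table gives the total cost of learning as a function of $n$ and $r$. We prove every entry as both an upper and a lower bound.

| | $r\le 2$ | $r\ge3$ |
|---|---|---|
| No index | $n$ | $\sqrt{n/r}+n^{1/3}$ |
| Exact top-$k$ oracle | $\sqrt n$ | $\sqrt{n/r}+n^{1/3}$ |

Three labels are thus worth as much as a perfect index. For large $n$, the whole learning task then costs less than one exact gradient.

Our contributions are the following.

- We give a procedure that turns labels into exactly distributed pairwise comparisons, at cost $O(\sqrt{n/r}+n^{1/3})$ each (Theorem 3.1).
- We use it to learn log-linear models in sublinear time (Theorem 3.2), and arbitrary score classes with sublinearly many accesses (Theorem 3.3).
- We prove matching lower bounds. We also show that a fixed number of uniform negatives per context cannot attain them (Theorem 4.1).

## 2 BACKGROUND

### 2.1 CONDITIONAL LOG-LINEAR MODELS

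Contexts $c$ are drawn independently from an arbitrary distribution. The outputs are $[n]$, with $n\ge512$. Each pair $(c,y)$ has features $\phi(c,y)\in\mathbb R^d$ with $\|\phi(c,y)\|\le1$, and
$$p_\theta(y\mid c)\propto e^{\theta\cdot\phi(c,y)},\qquad \|\theta\|\le B .$$
The known bound $B\ge1$ acts as an inverse temperature. The model of Mussmann et al. (2017) has a single context. In their random walk experiment, the context is the current state.

We allow some misspecification. Labels are drawn from
$$p(y\mid c)\propto \exp\big(f^*(\phi(c,y))+\xi(c,y)\big),\qquad |\xi(c,y)|\le\zeta/2, \tag{1}$$
where $\xi$ is otherwise arbitrary. Except in Section 3.3, $f^*(\phi)=\theta\cdot\phi$.

### 2.2 ACCESS MODEL

A learner has three operations, each of unit **cost**:

- It can open a new context $c$, receiving an opaque handle.
- It can draw an independent label from $p(\cdot\mid c)$, at most $r$ times per context.
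- It can read $\phi(c,y)$ for an output $y$ of its choice.

A **top-$k$ oracle**, when present, takes $c$, $w$ and $k$. It returns the $k$ outputs with the largest $w\cdot\phi(c,y)$ at cost $k$, breaking ties arbitrarily. We use the following result only for learners that have this oracle.

**Proposition 2.1** (Mussmann et al., 2017, Theorems 3.1 and 3.2). *Given the top $k$ outputs for $w$, one can sample exactly from $p_w(\cdot\mid c)$ with at most $n/k$ further reads in expectation.*

Running times assume unit-cost real arithmetic, including $\exp$, $\ln$ and uniform random numbers.

### 2.3 ACCURACY

For a triple $x=(c,y,z)$ and a score function $f$, write
$$v(x)=\phi(c,y)-\phi(c,z),\qquad f[x]=f(\phi(c,y))-f(\phi(c,z)).$$
Thus $f[x]$ is the predicted log-odds of $y$ against $z$. Let $\mu$ be the law of a random context with two independent labels.

**Definition 2.1** (Accuracy). *An estimate $\hat f$ is $(\epsilon,\alpha)$-accurate if $\mu\{x:|\hat f[x]-f^*[x]|>\epsilon\}\le\alpha$.*

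This is a quantile form of the usual error in Fisher norm. Indeed, if $F=\mathbb E_c\,\mathrm{Cov}_y\,\phi(c,y)$ is the Fisher information, then
$$\mathbb E_\mu(\Delta\cdot v(x))^2=2\Delta^\top F\Delta . \tag{2}$$

Throughout, $\epsilon,\alpha\in(0,1]$, $\delta\in(0,1/2]$, and
$$\kappa=\sqrt{n/r}+n^{1/3}.$$

## 3 METHOD

### 3.1 GENERATING COMPARISONS

We begin with the idea for $r=3$. Fix a context and write $p_y=p(y\mid c)$. We want two observable events whose probabilities have ratio $p_y/p_z$, so that the partition function cancels.

There are two simple sources of such events. The first is a label together with a uniform output. It is productive for *light* outputs, those with probability at most $1/\sqrt n$. The second is the pair of label sequences $(y,z,y)$ and $(y,z,z)$. It is productive for the remaining *heavy* outputs.

The difficult case is a mixed pair. Suppose half the mass lies on $n^{1/3}$ outputs and half on $n^{2/3}$ outputs. With either source, the rarer of the two events appears once in about $n^{2/3}$ attempts.

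We resolve this by using a repetition of $y$ as a signal to scan for outputs that resemble $z$. A backward move, triggered by a label that resembles $z$, supplies the opposite event. The scan has an unknown success probability, but the same unknown factor appears in both moves. Scan lengths are tied to the probability of returning a comparison, which bounds their total cost.

The procedure takes two inputs, both computable from the features of the two outputs:

- A set $W$ of triples on which a comparison is wanted. It is symmetric in $y$ and $z$ and contains no triple with $y=z$.
- A guess $h$ for the log-odds, with $h(c,y,z)=-h(c,z,y)$.

We omit $c$ when it is clear. Set
$$s=\min\{\lfloor r/3\rfloor,\lfloor n^{1/3}\rfloor\},\qquad \Lambda=\sqrt{n/s},\qquad \tau=\frac{\Lambda}{n}=\frac1{s\Lambda}.$$
Then $\max\{s,8\}\le\Lambda=O(\kappa)$.

---

**Algorithm 1** Compare$(W,h,\alpha,\delta)$

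Run the following trial $\lceil1024(\Lambda/s)\alpha^{-2}\ln(1/\delta)\rceil$ times. If no trial returns, return $\bot$.

1. Open a context $c$ and draw $s$ pairs of labels $(y_j,z_j)$. Every output $u$ starts with load $L_u=0$.
2. For $j=1,\dots,s$: if $(y_j,z_j)\notin W$, set $a_j=b_j=0$. Otherwise set
$$b_j=\min\{1-L_{z_j},\ e^{h(y_j,z_j)}(1-L_{y_j})\},\qquad a_j=e^{-h(y_j,z_j)}b_j,$$
and add $a_j$ to $L_{y_j}$ and $b_j$ to $L_{z_j}$. In both cases define, without enumerating it,
$$T_j=\{z:(y_j,z)\in W,\ e^{-h(y_j,z)}\le a_j\}.$$
3. Make $s$ *probes*. In each, draw a label $u$ and perform one of four moves, chosen uniformly.
   - **Swap.** Select at most one pair containing $u$: pair $j$ with probability $a_j$ if $u=y_j$, or $b_j$ if $u=z_j$. If one is selected, return $(c,u,u')$, where $u'$ is its other member.
   - **Jump.** Read a uniform output $z$. If $(u,z)\in W$, return $(c,u,z)$ with probability $\min\{1,e^{-h(u,z)}\}$.
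   - **Forward.** If Scan$(u,1)$ has a hit $z$, return $(c,u,z)$.
   - **Backward.** Proceed only with probability $1/\Lambda$. Draw $j\in[s]$ and $t\in[0,1]$ uniformly. If $u\in T_j$ and Scan$(y_j,t)$ has no hit, return $(c,u,y_j)$.

**Scan$(y,t)$.** For each $j$ with $y_j=y$, run a Poisson clock of rate $\Lambda a_j$ during $[0,t]$. When clock $j$ rings, read a uniform output $z$. If $z\in T_j$, declare it a hit with probability $e^{-h(y,z)}/a_j$. Stop at the first hit.

---

A trial uses at most $3s\le r$ labels. Loads never exceed 1, and every listed pair in $W$ has a member of load exactly 1.

**Theorem 3.1.** *Let $r\ge3$, and let $p$ be any positive conditional distribution. Algorithm 1 returns $\bot$ or a triple in $W$, with the following properties.*

1. *Given that it returns context $c$ and the unordered pair $\{y,z\}$, the log-odds of the order $(y,z)$ are exactly $\ln\frac{p(y\mid c)}{p(z\mid c)}-h(c,y,z)$.*
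2. *If $\mu(W)\ge\alpha$, it returns $\bot$ with probability at most $\delta$.*
3. *Its expected cost is $O(\kappa\,\alpha^{-2}\ln(1/\delta))$.*

*Proof of part 1.* Fix the context and the list of pairs. Let $Q(y,z)$ be the probability that one probe returns $(c,y,z)$. We claim that
$$Q(y,z)=\frac{p_y}{p_z}e^{-h(y,z)}\,Q(z,y). \tag{3}$$

In the swap move, pair $j$ yields its two orders with probabilities $p_{y_j}a_j$ and $p_{z_j}b_j$. These satisfy (3). The jump move yields $(y,z)\in W$ with probability $p_y\min\{1,e^{-h(y,z)}\}/n$, which also satisfies (3).

For the other two moves, let $N(y,z)=|\{j:y_j=y,\ z\in T_j\}|$. In a scan from $y$, hits at $z$ arrive at rate $\tau e^{-h(y,z)}N(y,z)$. Let $H_y$ be the sum of these rates over $z$, and let $S_y=\int_0^1e^{-H_yt}\,dt$. Then
$$\Pr[\text{forward yields }(y,z)]=p_y\,\tau e^{-h(y,z)}N(y,z)\,S_y,$$
$$\Pr[\text{backward yields }(z,y)]=p_z\,\frac{N(y,z)}{s\Lambda}\,S_y=p_z\,\tau N(y,z)\,S_y .$$
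The same identities hold with $y$ and $z$ exchanged, so the sum of these two moves satisfies (3).

Given the list, probes are independent and identically distributed. Stopping at the first return therefore multiplies all the $Q(y,z)$ by a common factor. Averaging over lists preserves (3), and so does repeating independent trials. ∎

Parts 2 and 3 are proved in the appendix.

### 3.2 LEARNING LOG-LINEAR MODELS

We maintain an ellipsoid that contains $\theta$ and request comparisons in the directions where it is still wide. When no comparison is found, such directions must be rare under $\mu$.

Write $\|v\|_A=\sqrt{v^\top Av}$, and set
$$\ell=20\ln\frac{2dB}{\epsilon\delta},\qquad \rho=10\sqrt{d\ell},\qquad \eta=\frac{\epsilon}{\rho},\qquad M=\Big\lfloor \frac{2d\ell}{\eta^2}\Big\rfloor .$$

---

**Algorithm 2** Learning without Search

Start with $w=0$ and $A=B^{-2}I$. Repeat:

1. Let $W=\{x:\|v(x)\|_{A^{-1}}>\eta\}$ and $h(x)=w\cdot v(x)$.
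2. Let $x=$ Compare$(W,h,\alpha,\delta/(2M))$. If $x=\bot$, return $\hat\theta=w$.
3. Let $g=\eta\,v(x)/\|v(x)\|_{A^{-1}}$. Set $A\leftarrow A+gg^\top$, and then $w\leftarrow w+5A^{-1}g$.

---

**Theorem 3.2.** *Let $r\ge3$ and $\zeta\le\eta$. With probability at least $1-\delta$, Algorithm 2 returns an $(\epsilon,\alpha)$-accurate estimate. Its expected cost is*
$$O\!\left(\Big(\sqrt{n/r}+n^{1/3}\Big)\frac{d^2}{\epsilon^2\alpha^2}\,\ln^3\frac{2dB}{\epsilon\delta}\right).$$
*Its expected running time is $O(d^2+\log n)$ times this bound.*

The appendix contains the proof. The tolerated misspecification $\eta$ does not depend on $n$.

When the Fisher information is nonsingular, we obtain a guarantee for all contexts and outputs at once.

**Corollary 3.1.** *Let $r\ge3$, $\zeta=0$, $F\succeq\sigma I$ with $\sigma>0$, and $\gamma\in(0,1]$. At expected cost $\tilde O(\kappa d^2\sigma^{-3}\gamma^{-2})$, Algorithm 2 finds $\hat\theta$ with $\|\hat\theta-\theta\|\le\gamma$, with probability at least $1-\delta$. In that case, $p_{\hat\theta}(y\mid c)$ is within a factor $e^{2\gamma}$ of $p_\theta(y\mid c)$ for every $c$ and $y$.*

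*Proof.* Take $\epsilon=\gamma\sqrt\sigma$ and $\alpha=\sigma/4$, and let $\Delta=\hat\theta-\theta$. Since $\|v(x)\|\le2$, identity (2) gives
$$2\sigma\|\Delta\|^2\le\epsilon^2+4\alpha\|\Delta\|^2=\sigma\gamma^2+\sigma\|\Delta\|^2 .$$
Hence $\|\Delta\|\le\gamma$. Every score and every log partition function then changes by at most $\gamma$. ∎

Such a guarantee needs some condition on the model. Let one output have feature $0$, one hidden output have feature $\pm e_1$, and all others have feature $-e_2$. Take $\theta=(\mp D,D)$ with $D$ large. Nearly all labels equal the first output, and $o(n)$ reads do not reveal the sign. For one of the two signs, $p_{\hat\theta}$ gives that output probability at most $1/2$.

### 3.3 ARBITRARY SCORE FUNCTIONS

Theorem 3.1 does not use linearity. It therefore also bounds the number of context–output pairs that must be examined to learn any softmax model, such as a neural network with finite-precision weights.

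**Theorem 3.3.** *Let $r\ge3$. Suppose (1) holds with $f^*$ in a known finite class $\mathcal F$ and $\zeta\le\epsilon\sqrt\alpha/40$. There is a learner that returns an $(\epsilon,\alpha)$-accurate $\hat f\in\mathcal F$ with probability at least $1-\delta$, at expected cost*
$$\tilde O\!\left(\Big(\sqrt{n/r}+n^{1/3}\Big)\frac{\ln(|\mathcal F|/\delta)}{\epsilon^2\alpha^3}\right).$$

The learner and its analysis are in the appendix. It enumerates $\mathcal F$, so it is not efficient in general.

For a well-specified log-linear model, take $\mathcal F$ to be an $(\epsilon\sqrt\alpha/80)$-net of the ball of radius $B$. This gives $(2\epsilon,\alpha)$-accuracy at cost $\tilde O(\kappa d/(\epsilon^2\alpha^3))$. At constant accuracy, Theorem 4.1 shows that this is optimal in $n$, $r$ and $d$ together, up to logarithms.

### 3.4 ONE LABEL PER CONTEXT

The remaining upper bounds in the table follow by changing the source of comparisons.

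**Proposition 3.1.** *For $r\ge1$, the accuracy and cost bounds of Theorem 3.2 hold with $\kappa$ replaced by $n$. With a top-$k$ oracle, they hold with $\kappa$ replaced by $\sqrt n$.*

*Proof.* In each trial, draw one label $y$ and one exact sample $z\sim p_w(\cdot\mid c)$, and return $(c,y,z)$ if it lies in $W$. The sample costs $O(n)$ by enumeration, or $O(\sqrt n)$ by Proposition 2.1. This trial satisfies (3).

Suppose $\mu\{\|v(x)\|_{A^{-1}}>2\eta\}>\alpha$. If two labels are more than $2\eta$ apart in this norm, then $z$ is more than $\eta$ from one of them. A trial therefore succeeds with probability at least $\alpha/2$. With $\lceil2\alpha^{-1}\ln(2M/\delta)\rceil$ trials per call, the proof of Theorem 3.2 gives $(2\epsilon,\alpha)$-accuracy. It remains to halve $\epsilon$, which changes the tolerance $\eta$ by a constant factor. ∎

## 4 LOWER BOUNDS

**Theorem 4.1.** *Let $n$ be sufficiently large. There is a bound $B=O(\sqrt d\,\log^2(dn))$ for which the following holds. Suppose a learner is $(1/4,1/100)$-accurate with probability at least $2/3$ on every log-linear instance with $\zeta=0$.*

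*(a) For every $r$, its worst-case expected cost is $\Omega\big(d(\sqrt{n/r}+n^{1/3})\big)$, even with a top-$k$ oracle.*

*(b) If $r\le2$ and there is no oracle, its worst-case expected cost is $\Omega(dn)$.*

*(c) If it sees only three labels and $l$ uniform outputs, with their features, in each of $N$ contexts, then $N(l+1)=\Omega(n^{3/5})$.*

The proof is deferred to the appendix. All three parts apply when $d=1$, where the only unknown is the temperature. Part (b) covers every loss function and every adaptive rule for choosing negatives. Part (c) shows that a third label is not enough unless the negatives are also chosen differently.

## 5 RELATED WORK

**Inference through search.** The division into heavy and light outputs, and the lazy examination of the tail, follow Mussmann et al. (2017). Zharkov et al. (2026) show that $\sqrt n$ retrievals are optimal for estimating attention with one unmodified index. They also show that far fewer suffice with several indexes or augmented features. Their bounds assume exact MIPS. Hashing gives unconditional sublinear queries for logits of size $O(\log n)$, after preprocessing the outputs (Charikar and Siminelakis, 2019). Theorem 3.2 needs neither search nor preprocessing, and depends only logarithmically on the size of the logits.

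**Negative sampling.** Sampled alternatives (McFadden, 1978) and noise-contrastive estimation (Gutmann and Hyvärinen, 2012; Ma and Collins, 2018) give consistent estimators with cheap steps. By Theorem 4.1(b), their worst-case total cost with one label per context is still linear in $n$.

**A single distribution.** Takenouchi and Kanamori (2017) and Uehara et al. (2020) use empirical frequencies to avoid the partition function. Motwani et al. (2007) and Beretta and Tětek (2022) combine collisions with uniform samples to estimate a sum of observable weights from about $n^{1/3}$ samples. Our $n^{1/3}$ term has the same origin. In our setting the weights are unknown, and each distribution can be sampled only $r$ times, possibly just three.

**Techniques.** Learning from the direction of Metropolis–Hastings moves underlies contrastive divergence and minimum probability flow (Hinton, 2002; Sohl-Dickstein et al., 2011). The update in Algorithm 2 is an online Newton step (Hazan et al., 2007), used for confidence sets as in Zhang et al. (2016). The potential on pairs of hypotheses in Theorem 3.3 follows Dasgupta (2005). The main new component is Algorithm 1, with its paired scans and their charging to the loads.

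## 6 CONCLUSION

We have determined how the cost of learning a conditional log-linear model depends on the number of outputs and the number of labels per context. The cost is linear with two labels, falls to $\sqrt n$ with three, and reaches $n^{1/3}$ with many.

The results require conditionally independent labels and a model that is correct up to a small error in the logits. The lower bounds concern the access model of Section 2.2, and do not cover indexes on modified features. We have not optimized the polynomial factors or run experiments. An efficient learner with cost linear in $d$ remains open.

## 7 APPENDIX

### 7.1 GENERATING COMPARISONS

Fix a context and its list of pairs. Let $R_1,\dots,R_4$ be the return probabilities of the swap, jump, forward and backward moves. A probe returns with probability $R=(R_1+R_2+R_3+R_4)/4$. The proof of part 1 gives
$$R_1=\sum_up_uL_u,\qquad R_3=\sum_up_u(1-e^{-H_u}),\qquad R_4=\tau\sum_jp(T_j)S_{y_j}. \tag{4}$$

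**Proof of Theorem 3.1, part 2.** Call $u$ heavy if $p_u>\tau$, and light otherwise. Let $W_y=\{z:(y,z)\in W\}$, and define
$$\omega=\sum_yp_y\,p(W_y),\qquad \omega_H=\sum_{y\text{ heavy}}p_y\,p(W_y),\qquad \omega_L=\sum_{\substack{(y,z)\in W\\ y,z\text{ light}}}p_yp_z .$$
Then $\omega\le2\omega_H+\omega_L$ and $\mathbb E_c\,\omega=\mu(W)$.

*Light pairs.* For each pair in $W$, the jump move accepts at least one of the two orders with probability 1. If both members are light, then $\min\{p_y,p_z\}\ge p_yp_z/\tau$. Hence
$$R_2\ge\frac{\omega_L}{2n\tau}=\frac{\omega_L}{2\Lambda}. \tag{5}$$

*Pairs with a heavy member.* Call pair $j$ *good* if it lies in $W$, $y_j$ is heavy, and each of its members $u$ occurs fewer than $p_u/\tau$ times in the other pairs. A heavy member $u$ of a good pair lies in fewer than $2p_u/\tau$ pairs in total. A light member of a good pair lies in no other pair. Put
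$$m_j=p\{z\in W_{y_j}:h(y_j,z)\ge h(y_j,z_j)\},\qquad X=\frac1s\sum_{j\text{ good}}m_j\le1 .$$

Every good pair is of one of three kinds.

1. It has a heavy member of load 1. By (4), there are at most $\sum_{u:L_u=1}2p_u/\tau\le2R_1/\tau$ such pairs.
2. It has $H_{y_j}>1$. By (4), there are at most $\sum_{u:H_u>1}2p_u/\tau\le4R_3/\tau$ such pairs.
3. Neither holds. Then $L_{y_j}<1$, so $L_{z_j}=1$, and so $z_j$ is light. Since $z_j$ lies in no other pair, $b_j=1$. This gives $a_j=e^{-h(y_j,z_j)}$ and $p(T_j)=m_j$. Also $S_{y_j}\ge1/2$, because $H_{y_j}\le1$. By (4), the sum of $m_j$ over these pairs is at most $2R_4/\tau$.

Since $m_j\le1$, we obtain $sX\le4(R_1+R_3+R_4)/\tau$. Together with (5) and $s\tau=1/\Lambda$, this gives
$$R\ge R_0:=\frac{X+2\omega_L}{16\Lambda}. \tag{6}$$

*Averaging over the list.* Condition on $(y_j,z_j)$. A member $u$ occurs at most $2sp_u$ times in the other pairs in expectation. By Markov's inequality, it occurs at least $p_u/\tau$ times with probability at most $2s\tau\le1/4$. So a pair in $W$ with $y_j$ heavy is good with probability at least $1/2$. Therefore
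$$\mathbb E[X\mid c]\ge\frac12\sum_{y\text{ heavy}}p_y\sum_{z,z'\in W_y}p_zp_{z'}\mathbf 1[h(y,z')\ge h(y,z)]\ge\frac14\sum_{y\text{ heavy}}p_y\,p(W_y)^2\ge\frac{\omega_H^2}4 .$$
The second step uses the symmetry between $z$ and $z'$. The third is Cauchy–Schwarz.

Now $\omega^2\le8\omega_H^2+2\omega_L$, so Jensen's inequality gives $\mathbb E[X+2\omega_L]\ge\mu(W)^2/32$. Since $s\le\Lambda$, we have $sR_0\le1$. A trial thus returns with probability
$$\mathbb E\big[1-(1-R)^s\big]\ge\frac{s\,\mathbb ER_0}2\ge\frac{s\,\mu(W)^2}{1024\,\Lambda}.$$
If $\mu(W)\ge\alpha$, all trials fail with probability at most $\delta$. ∎

**Proof of Theorem 3.1, part 3.** Apart from scans, a trial costs $O(s)$. A scan from $u$ makes at most $\Lambda L_u\le\Lambda$ reads in expectation. Backward scans therefore cost $O(1)$ per probe in expectation. Over all trials, these costs sum to $O(\Lambda\alpha^{-2}\ln(1/\delta))$.

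Given the past, the expected cost of forward scanning in one probe is at most
$$\tfrac14\Lambda\sum_up_uL_u=\tfrac14\Lambda R_1\le\Lambda R.$$
Here $R$ is the conditional probability that this probe returns. At most one probe ever returns, so the sum of $R$ over executed probes has expectation at most 1. All forward scans together therefore cost at most $\Lambda$ in expectation. ∎

### 7.2 A MARTINGALE BOUND

**Lemma 7.1.** *Assume (1) with $\zeta\le1$. Let $x_1,x_2,\dots$ be returned by calls to Algorithm 1 with adaptively chosen inputs $W_t,h_t$. Let*
$$Y_t=\gamma_t\big(f^*[x_t]-h_t(x_t)\big),$$
*where $\gamma_t\in[0,1]$ depends only on the past, the context and the unordered pair, and $|Y_t|\le1$. Set $Y_t=0$ if $x_t=\bot$. With probability at least $1-\delta$, for all $t$,*
$$\sum_{i\le t}(Y_i^2-10Y_i)\le20\ln(1/\delta)+5t\zeta^2 .$$

*Proof.* Condition on the past, the context and the unordered pair. This fixes $a=|Y_t|$. If $a>0$, then by Theorem 3.1 and (1), the log-odds that $Y_t=a$ are at least $a-\zeta$. Hence
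$$\mathbb E\,e^{-Y_t/2}\le\frac{\cosh(\zeta/2)}{\cosh((a-\zeta)/2)}.$$
This also holds when $a=0$.

For $|u|\le1$ we have $u^2/9\le\ln\cosh(u/2)\le u^2/8$. Also $(a-\zeta)^2\ge a^2/2-\zeta^2$. The right side is therefore at most $\exp(\zeta^2/4-a^2/20)$. It follows that
$$\exp\Big(\tfrac1{20}\sum_{i\le t}(Y_i^2-10Y_i)-\tfrac14t\zeta^2\Big)$$
is a nonnegative supermartingale starting at 1. By Ville's maximal inequality, it ever exceeds $1/\delta$ with probability at most $\delta$. ∎

### 7.3 LEARNING LOG-LINEAR MODELS

**Proof of Theorem 3.2.**

*Number of calls.* Each update has $\|g\|_{A^{-1}}=\eta$, so it multiplies $\det A$ by $1+\eta^2$. Since $x\in W$, we have $g=\gamma v(x)$ with $\gamma<1$, and so $\|g\|\le2$. If $M$ updates occurred, comparing the determinant with the trace would give
$$M\ln(1+\eta^2)\le d\ln(1+4MB^2/d).$$
The left side is at least $d\ell$, because $\eta^2\le1/100$. For the right side, put $u=2dB/(\epsilon\delta)\ge2$. Then
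$$1+4MB^2/d\le1+800\,d\ell^2B^2/\epsilon^2\le1+20000u^4<u^{20}=e^\ell.$$
This is a contradiction, so there are at most $M$ calls.

*The ellipsoid contains $\theta$.* Let $\Delta=\theta-w$. We claim that, with probability at least $1-\delta/2$, $\|\Delta\|_A\le\rho$ throughout. Initially $\|\Delta\|_A\le1$.

In an update, put $Y=\Delta\cdot g=\gamma(f^*[x]-h(x))$. The factor $\gamma$ does not depend on the order of the pair. While the claim holds, $|Y|\le\rho\eta=\epsilon\le1$. With primes denoting updated values,
$$\|\Delta'\|_{A'}^2=\|\Delta\|_A^2+Y^2-10Y+25\|g\|_{A'^{-1}}^2\le\|\Delta\|_A^2+Y^2-10Y+25\eta^2 .$$

Apply Lemma 7.1 with failure probability $\delta/2$, taking $\gamma=0$ after any first violation of the claim. On the event of the lemma, a first violation at update $t\le M$ would satisfy
$$\|\Delta\|_A^2\le1+20\ln(2/\delta)+5t\zeta^2+25t\eta^2\le1+20\ell+60d\ell<\rho^2 .$$
This is impossible, which proves the claim.

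*Accuracy.* With probability at least $1-\delta/2$, no call with $\mu(W)\ge\alpha$ returns $\bot$. The final $W$ then has $\mu(W)<\alpha$. For $x\notin W$,
$$|\Delta\cdot v(x)|\le\|\Delta\|_A\|v(x)\|_{A^{-1}}\le\rho\eta=\epsilon.$$

*Cost.* There are $O(d^2\ell^2/\epsilon^2)$ calls, each of expected cost $O(\kappa\alpha^{-2}\ell)$. Testing membership in $W$ and updating $A^{-1}$ each take $O(d^2)$ time. Group the listed pairs by member and store prefix sums of their weights. Selecting a pair in a swap, or the next clock in a scan, then takes $O(\log n)$ time. ∎

### 7.4 ARBITRARY SCORE FUNCTIONS

**Proof of Theorem 3.3.** Put $J=\ln(3|\mathcal F|^2/\delta)$. Say that $x$ *splits* $(f,f')$ if $|f[x]-f'[x]|>\epsilon$.

Draw $\lceil12J/\alpha\rceil$ triples from $\mu$. Call $(f,f')$ *far* if at least an $\alpha/2$ fraction of them split it. By Chernoff bounds, the following holds with probability at least $1-\delta/3$. Every pair that is split with $\mu$-probability above $\alpha$ is far, and every far pair is split with $\mu$-probability at least $\alpha/4$. It then suffices to output a function that is not far from $f^*$. If no pair is far, any function will do.

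Start with weights $\pi_f=1$. Let $\Phi=\sum\pi_f\pi_{f'}$, summed over ordered far pairs. Let $\nu$ be the distribution on these pairs proportional to $\pi_f\pi_{f'}$. Write $\mathrm{clip}$ for projection onto $[-1,1]$. Perform $K=\lceil64000J/(\alpha\epsilon^2)\rceil$ rounds, each as follows.

1. Let $W$ be the set of triples that split a set of pairs of $\nu$-measure at least $\alpha/8$. By averaging, $\mu(W)\ge\alpha/8$.
2. Let $h(x)$ be the midpoint of the set of roots $t$ of $\mathbb E_\nu\,\mathrm{clip}(f[x]-t)=0$. This set is a nonempty compact interval, and $h$ is antisymmetric.
3. Obtain $x$ from Compare$(W,h,\alpha/8,\delta/(3K))$, aborting on $\bot$.
4. For every $f$, put $Y_f=\mathrm{clip}(f[x]-h(x))$ and multiply $\pi_f$ by $\exp((10Y_f-Y_f^2)/500)$.

Output a function $\hat f$ of largest weight. The probability of aborting is at most $\delta/3$.

In one round, the product $\pi_f\pi_{f'}$ is multiplied by $e^U$, where $|U|\le\frac{11}{500}(|Y_f|+|Y_{f'}|)\le1$. Put $V=Y_f^2+Y_{f'}^2$. The choice of $h$ and the symmetry of $\nu$ give $\mathbb E_\nu U=-\mathbb E_\nu V/500$. Using $e^U\le1+U+U^2$,
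$$\mathbb E_\nu e^U\le1-\Big(\frac1{500}-\frac{242}{500^2}\Big)\mathbb E_\nu V\le1-\frac{\mathbb E_\nu V}{1000}.$$
A pair split by $x$ has $V\ge\epsilon^2/4$. Since $x\in W$, we get $\mathbb E_\nu V\ge\alpha\epsilon^2/32$. So at the end,
$$\ln\Phi\le2\ln|\mathcal F|-K\alpha\epsilon^2/32000 .$$

By Lemma 7.1, with probability at least $1-\delta/3$,
$$2\ln\pi_{f^*}\ge-\tfrac2{25}\ln(3/\delta)-K\zeta^2/50\ge-\ln(3/\delta)-K\alpha\epsilon^2/80000 .$$
If $(\hat f,f^*)$ were far, we would have $\Phi\ge\pi_{f^*}^2$. The two bounds would then give $K\alpha\epsilon^2/64000<J$, contradicting the choice of $K$.

The expected cost is $O(K\kappa\alpha^{-2}\ln(K/\delta))$. ∎

### 7.5 LOWER BOUNDS

**Proof of Theorem 4.1.** Parts (a) and (b) share a framework.

An instance is indexed by $\beta\in\{0,1\}^d$. Each context has a uniform type $i\in[d]$, which we reveal. Its features are multiples of $e_i$, and their law depends only on $\beta_i$. Most outputs are *background* outputs, with feature $-e_i$.

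Put $D=\lceil\log_2(200dn^2)\rceil$. We will have $D\ln2\le\theta_i\le D\ln n$, which gives the stated $B$. The background then has probability at most $n2^{-D}$. For runs of cost at most $dn$, we may therefore assume that no label is a background output, at a loss of $0.01$ in probability.

Each construction has two properties, for a suitable budget $t\le n$.

- **(P1)** The two values of $\theta_i/D$ differ by $\ln2$. In a context of type $i$, two labels have $v(x)=\pm e_i/D$ with probability at least $1/6$.
- **(P2)** Fix all bits other than $\beta_i$. The two resulting runs can be coupled so that, except with probability $0.01$, they agree until more than $t$ is spent on type $i$.

These imply an expected cost of at least $dt/10^4$. Suppose otherwise, and stop the learner at cost $dt/100$. It remains accurate with probability at least $0.64$. Decode each $\hat\beta_i$ by rounding $\hat\theta_i$ to the nearer value. By (P1), an accurate estimate has at most a $0.06$ fraction of wrong bits. So for uniform $\beta$ and $i$,
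$$\Pr[\hat\beta_i\ne\beta_i]\le0.42.$$

On the other hand, the cost spent on type $i$ exceeds $t$ with probability at most $0.01$, and hence at most $0.02$ given $\beta_i=0$. By (P2), the two coupled runs coincide with probability at least $0.97$. When they do, one of them is wrong. Thus $\Pr[\hat\beta_i\ne\beta_i]\ge0.48$, a contradiction.

Below, $c_0>0$ is a sufficiently small constant.

**Part (a).** Let $r'=\min\{r,n^{1/3}\}$, $k=\lceil\sqrt{nr'}\rceil$, and $t=c_0\sqrt{n/r'}=\Omega(\kappa)$.

In a context of type $i$, output 1 has feature $0$. A uniformly random set of $k_i=2^{\beta_i}k$ other outputs, the *members*, have feature $-e_i/D$. Set $\theta_i=D\ln k_i$. A label is then output 1 or a uniform member, with equal probability. This gives (P1).

Each context also carries hidden uniform orderings of its members and of its background. The oracle uses them to break ties. Within budget $t$, a query with $w_i\ne0$ reveals only output 1 and a prefix of one ordering. A query with $w_i=0$ returns the lowest-numbered outputs and amounts to ordinary reads.

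Consider an ideal process that never produces any of the following events:

- A read of an unseen output finds a member.
- A label is a member that was seen before.
- The next entry of an ordering is an output that was seen before.

In this process, a label is output 1 or a uniform unseen output, with equal probability. New entries of orderings are uniform unseen outputs. The process does not depend on $\beta_i$. By symmetry among unseen outputs, the true process can be coupled to it until one of the three events occurs.

Within the budget, a context receives at most $\min\{r,t\}\le r'$ labels. Before the first event:

- A read causes one with probability at most $4k/n$.
- An entry of the member ordering causes one with probability at most $2r'/k$.
- An entry of the background ordering causes one with probability at most $2t/n\le2k/n$.
- A label causes one with probability at most $1/k$ times the cost spent so far on its context. These terms sum to at most $r't/k$.

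The total is $O(t(k/n+r'/k))=O(c_0)$, which gives (P2).

**Part (b).** A context of type $i$ contains a *plus* output with feature $e_i/D$, a *zero* output with feature $0$, or both. Their positions are uniformly random. The three cases have the following probabilities.

| $\beta_i$ | $\theta_i$ | both | plus only | zero only |
|---|---|---|---|---|
| $0$ | $D\ln2$ | $9/20$ | $1/5$ | $7/20$ |
| $1$ | $D\ln4$ | $5/8$ | $0$ | $3/8$ |

When both are present, a label is the plus output with probability $2/3$ or $4/5$, respectively. In either row, two labels are both plus with probability $2/5$ and both zero with probability $2/5$. Each mixed order has probability $1/10$. This gives (P1). It also shows that the two labels, with their positions and features, have the same law in both rows.

Reveal both labels for free. The runs can then differ only when a read finds a plus or zero output that was not a label. A context has at most one such output, placed uniformly among the unseen positions. With $t=c_0n$, each read finds it with probability at most $2/n$. This gives (P2).

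**Part (c).** It suffices to take $d=1$ and $N(l+1)\le n/4$. As above, we may ignore background labels.

Let $m=\Theta(n^{1/5})$ be even. A context has $k_1$ outputs with feature $0$ and $k_2$ outputs with feature $-1/D$, at random positions. The rest are background. Set $\theta=D\ln(k_2/k_1)$, so that each of the two layers has mass $1/2$. Consider two instances.

- In the first, $(k_1,k_2)=(m^2/2,\,m^3)$ always.
- In the second, $(k_1,k_2)=(m,m^2)$ with probability $1/m$, and $(m^2,m^3)$ otherwise.

The values of $\theta/D$ are $\ln 2m$ and $\ln m$, so an accurate learner distinguishes the instances.

Consider the pattern of layers and equalities among three labels. Its probability is a fixed linear combination of $1$, $\mathbb E k_1^{-1}$, $\mathbb Ek_1^{-2}$, $\mathbb Ek_2^{-1}$ and $\mathbb Ek_2^{-2}$. The two values of $\mathbb Ek_1^{-1}$ are $2m^{-2}$ and $2m^{-2}-m^{-3}$. The other three moments are $O(m^{-3})$ in both instances. So the labels can be coupled to agree except with probability $O(m^{-3})$.

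When they agree, draw the layer sizes from their conditional laws and order the remaining outputs by a common random permutation. Fill the first layer from the front and the second from the back. The two contexts then differ in $O(m^2)$ positions in expectation. The $l$ uniform reads meet such a position with probability $O(lm^2/n)=O(l/m^3)$.

Over $N$ contexts, the total variation distance is thus $O(N(l+1)/m^3)$. It must be $\Omega(1)$, so $N(l+1)=\Omega(n^{3/5})$. ∎
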